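\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Rr}{\mathcal{R}_r}
\newcommand{\Rnc}{\mathcal{R}_{nc}}
\newcommand{\Rcut}{\mathcal{R}_{cut}}
\newcommand{\myqed}{\hfill $\blacksquare$}

\begin{document}

\title{On Universally Routing-Optimal Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which directed acyclic graphs never benefit from network coding, linear or not. Call a graph \emph{universally routing-optimal} if routing achieves the capacity region for all edge capacities and all collections of unicast and multicast sessions, with terminals placed at nodes or along edges. We prove that this holds if and only if the graph contains no Wheatstone bridge and each of its \emph{zones}, the classes of edges tied together by pairs of parallel paths, ends at a single node. If all sessions are unicast, and each zone starts or ends at a single node, the bridge is the only obstruction. We then consider any fixed set of unicast streams with hard deadlines that share a source or share a sink. Routing is optimal for all capacities, delays and deadlines if and only if the incidence matrix of paths against edges and sessions is balanced. All these conditions can be tested in polynomial time.
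\end{abstract}

\section{Introduction}

Network coding can enlarge the rate region of a directed acyclic network \cite{acly}, and non-linear codes may be needed to obtain the full benefit \cite{dfz}. In many networks, however, it gains nothing. Meng and Markopoulou \cite{mm} called these networks \emph{routing-optimal}, and asked which topological features produce routing-optimality and why. They gave a sufficient condition for multiple unicasts, showed that it is not necessary, and applied it to a single unicast with a hard deadline. In this paper, we treat routing-optimality as a property of the topology alone, and obtain conditions that are both necessary and sufficient.

For directed networks, Nair \cite{nair} gave another structural sufficient condition, and Wang and Shroff \cite{ws} characterized when two unit-rate sessions can be supported by coding. For one multicast session, the coding gain is an integrality gap \cite{ac}, and this gap disappears on series-parallel graphs \cite{goemans}. In undirected networks, coding is now known to help multiple unicasts \cite{zll}. The undirected graphs on which it never helps are described by finitely many forbidden minors \cite{minor}, and linear codes do not improve the common rate at treewidth two \cite{planar}. Under a deadline, coding helps even one unicast \cite{wc}; upper bounds and an algebraic formulation appear in \cite{ckkv,ctw}. We know of no earlier necessary and sufficient topological condition for acyclic networks with arbitrarily many sessions, or with deadlines.

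Our high-level idea is the following. In \cite{mm}, the chain rule distributes each message over one cut-set. We give the edges arbitrary lengths and distribute the messages over a continuum of cut-sets, one for each distance from the end of the network. The chain rule is applied along a dominator tree, which lets a message be counted separately in different branches. If there is no bridge, each message is thereby charged at least the length of its cheapest routing tree. Linear programming duality then produces a routing scheme.

Our contributions are:
\begin{itemize}
\item We characterize the acyclic graphs on which routing is optimal for all capacities and all unicast and multicast sessions, where terminals may lie along edges (Theorem \ref{thMain}). Every coding gain, whatever the code and the number of sessions, requires one of two explicit structures.

\item For unicast sessions alone, we show that the Wheatstone bridge is the only obstruction in a class of graphs that includes every acyclic graph with one initial node or one final node (Theorem \ref{thUnicast}).

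\item For fixed unicast streams with deadlines and a common source or sink, we characterize the acyclic graphs on which routing is optimal for all capacities, delays and deadlines (Theorem \ref{thDeadline}). The case of one stream is the deadline problem considered in \cite{mm,wc}.
\end{itemize}
Section \ref{secLimits} states what these results leave open.

\section{Preliminaries}

\subsection{Network Model}

Let $G=(V,E)$ be a finite acyclic directed multi-graph. All paths are directed. We write $u\preceq v$ if there is a path, possibly with no edges, from $u$ to $v$, and $u\prec v$ if also $u\ne v$. The edges entering and leaving $v$ form the sets $\In(v)$ and $\Out(v)$. A node of a graph is \emph{initial} if it has no incoming edge in that graph, and \emph{final} if it has no outgoing edge.

Edge $e$ has a capacity $c_e\ge 0$. (A bundle of parallel unit edges, as used in \cite{mm}, can be treated as one edge.) There are $K$ sessions. Session $i$ has a source $s_i$ and a non-empty set $D_i$ of sinks, with $s_i\prec d$ for all $d\in D_i$. It is \emph{unicast} if $D_i=\{d_i\}$. Any node may be a terminal of any number of sessions.

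\subsection{Routing Scheme}

A routing scheme assigns non-negative rates to out-trees that are rooted at $s_i$ and contain $D_i$. The trees of session $i$ have total rate $R_i$, and the trees through $e$ have total rate at most $c_e$. The resulting vectors $\mathbf{R}=(R_i)$ form the region $\Rr$.

Given edge lengths $\ell_e>0$, let $\lambda_i$ be the least length of a tree for session $i$. By Farkas' lemma and continuity, $\mathbf{R}\ge 0$ lies in $\Rr$ if and only if
\begin{equation}
\label{eqDual}
\sum_i R_i\lambda_i\le\sum_e c_e\ell_e\qquad\text{for all }\ell>0.
\end{equation}

\subsection{Network Coding Scheme}

The messages $Y_i$ are independent and uniform on finite sets. Edge $e$ carries a symbol $U_e$. Let $U_v$ consist of the symbols on $\In(v)$ and the messages with source $v$. In a network code, each $U_e$ is an arbitrary function of $U_{\tail(e)}$. A set used as a subscript denotes the corresponding tuple.

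The region $\Rnc$ consists of the vectors $\mathbf{R}\ge0$ such that, for every $\epsilon>0$, there are arbitrarily large $n$ and codes with the following properties: $H(Y_i)\ge n(R_i-\epsilon)$; $U_e$ takes at most $2^{n(c_e+\epsilon)}$ values; and each $d\in D_i$ recovers $Y_i$ from $U_d$ with error probability at most $\epsilon$. Clearly $\Rr\subseteq\Rnc$.

For any code, put $h_i=\min_{d\in D_i}I(Y_i;U_d)$. We will study the \emph{length inequality}
\begin{equation}
\label{eqLength}
\sum_i h_i\lambda_i\le\sum_e \ell_e H(U_e).
\end{equation}
We say that a graph \emph{satisfies} (\ref{eqLength}) if it holds for all sessions, lengths and codes, including codes with extra independent messages that have a source but no sink. It satisfies (\ref{eqLength}) \emph{for unicasts} if the same is true whenever all sessions are unicast.

For the codes that define $\Rnc$, Fano's inequality gives $h_i\ge(1-\epsilon)n(R_i-\epsilon)-1$. Thus (\ref{eqLength}) implies (\ref{eqDual}) for every $\mathbf{R}\in\Rnc$, and hence $\Rnc=\Rr$.

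\subsection{Universally Routing-Optimal Networks}

\begin{definition}
$G$ is \emph{universally routing-optimal} if $\Rnc=\Rr$ on every subdivision of $G$, for all capacities and all sessions. It is \emph{universally routing-optimal for unicasts} if this holds whenever all sessions are unicast.
\end{definition}

Subdivision lets terminals be placed along edges. It also ensures that inserting a relay into an edge does not affect the property.

\section{The Class of Universally Routing-Optimal Networks}

We first show how coding gains arise in three small graphs, and then describe the general structures behind them. Messages in the examples are bits, and sums are modulo two.

\subsection{Illustrative Examples}

\begin{example}
\label{exBridge}
The \emph{Wheatstone graph} has edges $(a,u)$, $(a,v)$, $(u,v)$, $(u,b)$, $(v,b)$. Place $s_1$ on $(a,u)$ and $d_1$ on $(v,b)$, let $(s_2,d_2)=(a,b)$, and use unit capacities. This is the well-known grail network \cite{ws}.

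Routing at $R_1=1$ saturates the edge leaving $s_1$ and the edge entering $d_1$, which forces $R_2=0$. With coding, $a$ sends $Y_2$ to $s_1$ and $v$. Node $s_1$ sends $Y_1+Y_2$ through $u$ to both $v$ and $b$, and $v$ sends $Y_1$ through $d_1$ to $b$. This achieves $(1,1)$. \myqed
\end{example}

\begin{example}
\label{exFork}
Take unit edges $(a,v)$, $(v,b)$, $(v,b')$, $(a,b)$, $(a,b')$. Place $p$ on $(a,b)$ and $p'$ on $(a,b')$. Node $a$ multicasts $Y_1$ to $\{p,b'\}$ and $Y_2$ to $\{p',b\}$. At rate $(1,1)$, serving $p$ and $p'$ fills the two side edges, so routing would have to put both messages on $(a,v)$. A code sends $Y_1+Y_2$ there. \myqed
\end{example}

\begin{example}
\label{exLongFork}
Take unit edges $(u_0,v)$ and $(u_1,v)$. Add edges of capacity two from $a_0,a_1$ to $u_0$, from $a_1,a_2$ to $u_1$, from $v,a_0$ to $b$, and from $v,a_2$ to $b'$. The unicasts $(a_0,b')$, $(a_1,b)$, $(a_2,b)$ have total routing rate at most two. Sending $Y_0+Y_1$ and $Y_1+Y_2$ on the unit edges achieves $(1,1,1)$. Here the middle edge of the butterfly has been split in two, and a third source ties the halves together. \myqed
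\end{example}

\subsection{Bridges, Forks and Zones}

A \emph{diamond} is a pair of distinct paths, its \emph{sides}, that have the same start and the same end and share no other node. Its remaining nodes are \emph{interior}. The first obstruction comes from Example \ref{exBridge}.

\begin{definition}
A \emph{bridge} is a subgraph that is a subdivision of the Wheatstone graph.
\end{definition}

The second obstruction generalizes Example \ref{exFork} ($k=0$) and Example \ref{exLongFork} ($k=1$). The butterfly is also an instance with $k=0$.

\begin{definition}
\label{defFork}
A \emph{fork} consists of a node $v$, distinct edges $e_0,\dots,e_k\in\In(v)$ with $k\ge0$, and diamonds $\Delta_0,\dots,\Delta_{k+1}$, such that:
\begin{enumerate}
\item $e_j$ lies on both $\Delta_j$ and $\Delta_{j+1}$;
\item $\Delta_1,\dots,\Delta_k$ end at $v$;
\item $v$ is interior to $\Delta_0$ and $\Delta_{k+1}$, whose ends $b,b'$ satisfy $b\not\preceq b'$ and $b'\not\preceq b$.
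\end{enumerate}
The diamonds may overlap in any other way.
\end{definition}

\begin{lemma}
\label{lemGain}
If $G$ has a bridge or a fork, then on some subdivision of $G$, for suitable capacities and sessions with at most two sinks each, a binary linear code achieves a vector outside $\Rr$.
\end{lemma}
\begin{proof}
See Appendix \ref{appMain}.
\end{proof}

To describe the graphs with neither obstruction, we divide the edges into classes.

\begin{definition}
A \emph{zone} is a class of the finest equivalence relation on $E$ in which any two edges of a diamond are equivalent. We regard each zone as a subgraph.
\end{definition}

An edge that lies on no diamond is a zone by itself.

\begin{lemma}
\label{lemFinal}
If $G$ has no bridge and no fork, then every zone has exactly one final node.
\end{lemma}
\begin{proof}
See Appendix \ref{appMain}.
\end{proof}

The next two lemmas explain why this structure makes routing optimal. The first says that coding across different zones is useless.

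\begin{lemma}
\label{lemZone}
If every zone has one final node and satisfies (\ref{eqLength}), then $G$ satisfies (\ref{eqLength}). If every zone has one final node or one initial node, and satisfies (\ref{eqLength}) for unicasts, then $G$ satisfies (\ref{eqLength}) for unicasts.
\end{lemma}
\begin{proof}
See Appendix \ref{appMain}.
\end{proof}

The second distributes the information inside a zone.

\begin{lemma}
\label{lemSink}
An acyclic graph with no bridge and one final node satisfies (\ref{eqLength}).
\end{lemma}
\begin{proof}
See Appendix \ref{appMain}.
\end{proof}

\begin{theorem}
\label{thMain}
For an acyclic graph $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is universally routing-optimal.
\item On every subdivision of $G$, for all capacities and all sessions with at most two sinks each, binary linear codes achieve only vectors in $\Rr$.
\item $G$ has no bridge and no fork.
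\item $G$ has no bridge, and every zone has exactly one final node.
\end{enumerate}
These conditions can be tested in polynomial time.
\end{theorem}
\begin{proof}
Clearly 1) implies 2). Lemma \ref{lemGain} shows that 2) implies 3), and Lemma \ref{lemFinal} that 3) implies 4). Condition 4) is preserved by subdivision, so it implies 1) by Lemmas \ref{lemZone} and \ref{lemSink}.

In an acyclic graph, a subdivision of a fixed pattern with prescribed branch nodes can be found in polynomial time \cite{fhw}. Trying all branch nodes detects a bridge. After a node is placed on each of two edges, the same method decides whether they lie on a common diamond. This yields the zones.
\end{proof}

Condition 4) does not restrict how the zones fit together. For instance, it holds whenever any two nodes are joined by at most one path, and such graphs can have arbitrarily large treewidth.

\subsection{Multiple Unicasts}

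For unicast sessions, Lemma \ref{lemSink} has a mirror image. It needs a separate proof, because a non-linear code cannot simply be run backwards.

\begin{lemma}
\label{lemSource}
An acyclic graph with no bridge and one initial node satisfies (\ref{eqLength}) for unicasts.
\end{lemma}
\begin{proof}
See Appendix \ref{appUnicast}.
\end{proof}

\begin{theorem}
\label{thUnicast}
Suppose that the acyclic graph $G$ has one initial node or one final node, or that each of its zones does. Then $G$ is universally routing-optimal for unicasts if and only if it has no bridge.
\end{theorem}
\begin{proof}
Given a bridge, set all other capacities to zero and apply Example \ref{exBridge}. Conversely, the hypothesis and the absence of a bridge are preserved by subdivision, so Lemmas \ref{lemZone}--\ref{lemSource} apply.
\end{proof}

An acyclic graph with one initial and one final node has no bridge exactly when it is two-terminal series-parallel \cite{duffin,vtl}. We obtain the following.

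\begin{corollary}
An acyclic graph with one initial node and one final node is universally routing-optimal if and only if it is two-terminal series-parallel. The same holds for unicasts.
\end{corollary}

The sessions here may start and end anywhere inside the graph. Such networks need not be information-distributive in the sense of \cite{mm}. On a single path, for example, take two edge-disjoint unicasts and a third that overlaps both. The extendability condition of \cite{mm} would force all three to have the same cut edge.

\section{Unicasts with Hard Deadline Constraints}

We now fix an acyclic graph $G$ and unicast sessions $(s_i,d_i)$, $1\le i\le K$. Throughout this section, either all $s_i$ coincide or all $d_i$ coincide. Edges are not subdivided. Without deadlines, the max-flow min-cut theorem would make routing optimal.

\subsection{Model and Cut-Set Bound}

Edge $e$ has a positive integer delay $\delta_e$, and session $i$ has a positive integer deadline $\tau_i$. In each slot $t=1,\dots,J$, an independent message $Y_i[t]$ is released at $s_i$. It is due at $d_i$ in slot $t+\tau_i$. In every slot $t$, edge $e$ accepts one symbol and delivers it in slot $t+\delta_e$. This symbol may be any function of what $\tail(e)$ has obtained up to and including slot $t$. Memory is unlimited.

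The region $\Rnc$ is defined as before, with $R_i$ and $c_e$ measured per slot, and with a code required for every $J$. A \emph{route} is a pair $(i,P)$, where $P$ is a path from $s_i$ to $d_i$. It is \emph{timely} if the delay of $P$ is at most $\tau_i$. As in \cite{wc}, $\Rr$ is obtained by packing timely routes.

Let $\Rcut$ be the set of $\mathbf{R}\ge0$ such that
\begin{equation}
\label{eqCut}
\sum_{i\in S}R_i\le\sum_{e\in C}c_e
\end{equation}
whenever $C\subseteq E$ meets all timely routes of the sessions in $S$. The next lemma is the usual cut bound for deadlines; compare \cite{wc,ckkv} and the cumulative cut-sets of \cite{mm}.

\begin{lemma}
\label{lemCut}
$\Rr\subseteq\Rnc\subseteq\Rcut$.
\end{lemma}
\begin{proof}
See Appendix \ref{appDeadline}.
\end{proof}

\subsection{Balanced Networks}

Call the edges and the sessions \emph{resources}. Route $(i,P)$ uses session $i$ and the edges of $P$.

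\begin{definition}
An \emph{odd cycle} consists of distinct resources $f_0,\dots,f_{k-1}$ and routes $P_0,\dots,P_{k-1}$, with $k\ge3$ odd, such that $P_j$ uses $f_j$ and $f_{j+1}$ and no other of these resources. Indices are modulo $k$. The network is \emph{balanced} if it has no odd cycle.
\end{definition}

This says that the route--resource incidence matrix is balanced in the sense of Berge \cite{berge}. The definition involves no delays, deadlines or capacities. If $K=1$, only edges can occur in an odd cycle.

Odd cycles are a familiar cause of gaps between packing and covering. We show that in an acyclic network they also always yield a coding gain.

\begin{lemma}
\label{lemOdd}
If a shortest odd cycle has length $k$, then for suitable capacities, delays and deadlines, a binary linear code achieves a vector outside $\Rr$ with sum rate $(k+1)/2$. If $K=1$, the routing rate in this instance is at most $k/2$.
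\end{lemma}
\begin{proof}
See Appendix \ref{appDeadline}.
\end{proof}

\begin{theorem}
\label{thDeadline}
For unicast sessions with a common source or a common sink in an acyclic graph, the following are equivalent:
\begin{enumerate}
\item $\Rr=\Rnc$ for all capacities, delays and deadlines.
\item $\Rr=\Rcut$ for all capacities, delays and deadlines.
\item The network is balanced.
\end{enumerate}
These conditions can be tested in polynomial time.
\end{theorem}
\begin{proof}
See Appendix \ref{appDeadline}.
\end{proof}

Thus, on a topology where routing is always optimal, cut-sets always certify it.

\begin{example}
Let one session cross three pairs of parallel edges in series. Choosing one edge from each pair gives an odd cycle of length three, and hence a gain of at least $4/3$.

Longer cycles cannot be ignored. Take five node-disjoint edges $f_0,\dots,f_4$. Add edges from $s$ to the tails of $f_0,f_2,f_4$, and from the heads of $f_0,f_1,f_3$ to $d$. Join $\head(f_j)$ to $\tail(f_l)$ for $(j,l)=(4,0),(0,1),(2,1),(2,3),(4,3)$. The $f_j$ form an odd cycle for the session $(s,d)$. A cycle of length three would require two edges joined by two different paths, and there are none. Lemma \ref{lemOdd} gives a gain of at least $6/5$. \myqed
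\end{example}

\section{Limits of the Characterizations}
\label{secLimits}

Our conditions concern topologies. A graph that violates them may still be routing-optimal for particular sessions and capacities. For example, the routing-optimal network in \cite[Sec.~V]{mm} contains a bridge.

Multicast sessions are needed for the necessity part of Theorem \ref{thMain}. The graph of Example \ref{exFork} has a fork, yet it is universally routing-optimal for unicasts by Theorem \ref{thUnicast}. Also, the hypothesis of Theorem \ref{thUnicast} cannot be dropped, since Example \ref{exLongFork} has no bridge. We have not settled the unicast-only problem for zones with several initial and several final nodes, nor the deadline problem for sessions with no common terminal.

\section{Conclusion}

An acyclic topology admits a coding gain for some capacities and some unicast or multicast sessions, placed at nodes or along edges, exactly when it has a bridge or a fork. For unicast streams with deadlines and a common source or sink, it admits a gain exactly when its routes form an odd cycle. In both settings, if any code can beat routing on a topology, then a simple binary code can do so for suitable parameters.

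\appendices

\section{Useful Tools}

We use two observations repeatedly. First, for any set $C$ of edges or nodes, $U_d$ is a function of $U_C$ and of the messages whose sources have a path to $d$ avoiding $C$. Second, two paths with the same ends visit their common nodes in the same order. Between consecutive common nodes, they either share an edge or form a diamond.

\begin{proposition}
\label{propInfo}
The following hold.
\begin{enumerate}
\item Let $i\in M$. If $W$ is a function of $Y_M$, and $U_d$ is a function of $W$ and the messages outside $M$, then $I(Y_i;U_d)\le I(Y_i;W)$.
\item $\sum_{i\in Q}I(Y_i;W)\le I(Y_Q;W)$ for every $W$.
\item If $W_1,\dots,W_m$ are independent given $X$, then $I(X;W_1,\dots,W_m)\le\sum_jI(X;W_j)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In 1), the messages outside $M$ are independent of $(Y_i,W)$, so data processing applies. In 2), $H(Y_Q)$ is additive and $H(Y_Q|W)$ is subadditive. In 3), the entropy of the $W_j$ is subadditive, and their entropy given $X$ is additive.
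\end{proof}

\begin{proposition}
\label{propGate}
Let $G$ have no bridge, and let $x$ be interior to a diamond with start $a$ and end $b$.
\begin{enumerate}
\item Every path from a node $w\preceq a$ to $x$ contains $a$.
\item Every path from $x$ to a node $w\succeq b$ contains $b$.
\item No path leads from $x$ to an interior node of the other side.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Suppose the path avoids $a$. Let $a'$ be its last node with $a'\prec a$, and let $v$ be its first later node on the diamond. Then $v$ is interior, since $v\ne a$ and $v\preceq x\prec b$. The segment from $a'$ to $v$, any path from $a'$ to $a$, and the diamond form a bridge with branch nodes $a',a,v,b$.

2) Reverse all edges and apply 1).

3) A shortest path from the interior of one side to the interior of the other meets the diamond only at its ends. It therefore completes a bridge.
\end{proof}

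\section{Proofs for Universally Routing-Optimal Networks}
\label{appMain}

\begin{proof}[Proof of Lemma \ref{lemGain}]
If there is a bridge, set all other capacities to zero and use Example \ref{exBridge}. Otherwise take a fork, in the notation of Definition \ref{defFork}, and give capacity zero to all edges outside its diamonds.

Let $a_j$ be the start of $\Delta_j$. Let $q$ and $q'$ be the last edges of the sides of $\Delta_0$ and $\Delta_{k+1}$ that avoid $v$. By Proposition \ref{propGate}.3, the edges of the fork that enter the set $\{w:v\preceq w\}$ are exactly $e_0,\dots,e_k,q,q'$. Give these capacity one, and give the other edges of the fork capacity $k+2$. Place a node $p$ on $q$ and a node $p'$ on $q'$.

Message $Y_j$ is one bit with source $a_j$. The sinks are $\{p,b'\}$ for $Y_0$, $\{p',b\}$ for $Y_{k+1}$, and $\{b\}$ for the others. Forward each $Y_j$ along the sides of $\Delta_j$ as far as the unit edges. Send $Y_j+Y_{j+1}$ on $e_j$, $Y_0$ on $q$, and $Y_{k+1}$ on $q'$. Node $v$ forwards the $k+1$ sums to $b$ and $b'$, and both recover all the messages.

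In a routing at these rates, $Y_0$ saturates the edge entering $p$, and $Y_{k+1}$ saturates the edge entering $p'$. Since $b$ and $b'$ cannot reach each other, every tree with positive rate must then use some $e_j$. This requires $k+2\le k+1$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemFinal}]
On each $\In(v)$, let \emph{linked} be the equivalence relation generated by lying on a common diamond that ends at $v$. Say that $e'\in\Out(v)$ \emph{continues} $e\in\In(v)$ if some diamond contains both $e'$ and an edge linked to $e$. In that case $e$ and $e'$ lie in the same zone.

Put $\phi(e)=\{\head(e)\}$ if no edge continues $e$. Otherwise, let $\phi(e)$ be the union of $\phi(e')$ over the edges $e'$ that continue $e$. Linked edges have the same value. Along a side of a diamond, each edge continues the previous one, and the last edges of the two sides are linked. Hence $\phi$ is constant on any diamond on which all its values are singletons.

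We show that $\phi(e)$ is a singleton, by reverse topological induction on $v=\head(e)$. Let $e'\ne e''$ continue $e$ by means of diamonds $\Delta',\Delta''$ with ends $b',b''$. If these ends were incomparable, a shortest chain of links would give a fork. So assume $b'\preceq b''$. By Proposition \ref{propGate}.2, the path from $v$ to $b''$ along $\Delta''$ contains $b'$. Thus $e'$ and $e''$ begin two paths from $v$ to $b'$, and they lie on a diamond starting at $v$. The induction hypothesis applies to all edges of that diamond, so $\phi(e')=\phi(e'')$. This completes the induction.

It follows that $\phi$ has a constant value $\{r\}$ on each zone. The head of every edge of the zone reaches $r$ within the zone. Hence $r$ is its only final node.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemZone}]
Fix sessions, lengths and a code on $G$, and let $Z$ be a zone.

\emph{1) Runs.} Every path between two nodes of $Z$ lies in $Z$. By symmetry, it suffices to check this when $Z$ has one final node $r$. If it fails, some path between nodes $x,y$ of $Z$ begins with an edge $e\notin Z$. Extend it from $y$ to $r$, and compare it with a path from $x$ to $r$ inside $Z$. This gives a diamond containing both $e$ and an edge of $Z$, a contradiction.

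So the edges of $Z$ on any path form one consecutive \emph{run}. Each diamond lies in one zone. Hence, for two paths with the same ends, either neither uses an edge of $Z$, or their runs have the same first node and the same last node.

\emph{2) A code on $Z$.} For a node $v$ of $Z$, let $M_v$ be the set of messages whose sources reach $v$ without using an edge of $Z$. By Step 1, these messages determine the symbols on $\In(v)\setminus Z$. Again by Step 1, if distinct nodes $v,v'$ reach a common node of $Z$, then $M_v\cap M_{v'}=\emptyset$.

Give each $v$ its own independent copies of the messages in $M_v$, and use the original encoding functions. This defines a code on $Z$. No message is duplicated among the ancestors of any one node. Therefore the joint law of the symbols at that node and the messages that reach it is unchanged. In particular, so is each $H(U_e)$.

\emph{3) Sessions on $Z$.} Suppose the paths from $s_i$ to some $d\in D_i$ have a run in $Z$ from $a$ to $x$. The node $a$ does not depend on $d$. This is trivial for a unicast; if $Z$ has one final node, it holds because all the $M_v$ are disjoint. Demand the copy of $Y_i$ at $a$ at every such $x$. All other copies have no sink.

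Let $M$ be the set of messages that reach $x$ by a path ending in an edge of $Z$. Such a path can be continued to $d$ outside $Z$. By Step 1, every path from these sources to $d$ therefore meets $\In(x)\cap Z$. Proposition \ref{propInfo}.1 gives
\[
I(Y_i;U_{\In(x)\cap Z})\ge I(Y_i;U_d)\ge h_i .
\]
Let $\lambda_i^Z$ be the least tree length of the new session, or zero if session $i$ does not use $Z$. Applying (\ref{eqLength}) to $Z$ gives
\[
\sum_i h_i\lambda_i^Z\le\sum_{e\in Z}\ell_eH(U_e).
\]
The union over all zones of the trees for session $i$ connects $s_i$ to all of $D_i$. Hence $\lambda_i\le\sum_Z\lambda_i^Z$, and summing over $Z$ proves (\ref{eqLength}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSink}]
Let $r$ be the final node. Let $\dist$ denote distance under $\ell$, and put $\pi(v)=\dist(v,r)$.

Let $T(x)$ be the set of nodes all of whose paths to $r$ contain $x$. These sets are the subtrees of the post-dominator tree, which is rooted at $r$ (see \cite{lt}). Thus $T(x)\setminus\{x\}$ is the disjoint union of the sets $T(y)$ over the children $y$ of $x$. Directly from the definition, every edge leaving $T(x)$ has tail $x$, and
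\begin{equation}
\label{eqPot}
\dist(v,x)=\pi(v)-\pi(x)\qquad\text{for }v\in T(x).
\end{equation}

\emph{1) Informed nodes.} If $h_i>0$, let
\[
A_i=\{v: I(Y_i;U_v)\ge h_i\}.
\]
This set contains $s_i$ and $D_i$, and all its nodes are reachable from $s_i$. If $h_i=0$, or if the message has no sink, let $A_i=\{s_i\}$. For $x\in A_i\setminus\{s_i\}$, put
\[
\rho_i(x)=\min_{w\in A_i\setminus\{x\}}\dist(w,x).
\]
Join each such $x$ to a minimizing $w$ by a shortest path. By acyclicity, this connects $s_i$ to all of $A_i$. Hence
\begin{equation}
\label{eqSteiner}
h_i\lambda_i\le h_i\sum_{x\in A_i\setminus\{s_i\}}\rho_i(x).
\end{equation}

The absence of a bridge is used only in the following claim.

\smallskip
\emph{Claim: if $x\in A_i\setminus\{s_i\}$, a node $w\notin T(x)$ has an edge into $T(x)$, and $s_i\preceq w$, then $w\in A_i$.}
\smallskip

Take a path from $w$ to $r$ that begins with this edge. It stays in $T(x)$ until it reaches $x$. Take a second path from $w$ to $r$ that avoids $x$, and hence all of $T(x)$. The two paths show that $x$ is interior to a diamond starting at $w$. By Proposition \ref{propGate}.1, every path from an ancestor of $w$ to $x$ contains $w$. Proposition \ref{propInfo}.1 now gives $I(Y_i;U_w)\ge I(Y_i;U_x)$, which proves the claim.

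\emph{2) One level.} We now grow cuts backwards, as in dual ascent for Steiner trees \cite{wong}. Fix $t>0$, and call $v$ \emph{low} if $\pi(v)<t$. An edge $e$ with a low head is \emph{cut} if $\pi(\head(e))+\ell_e\ge t$, and \emph{open} otherwise. An open edge has a low tail. For a low node $x$, define:
\begin{itemize}
\item $L(x)$, the set of low nodes of $T(x)$;
\item $N(x)$, the set of nodes outside $T(x)$ that have an open edge into $L(x)$;
\item $M(x)=\{i: A_i\cap L(x)\ne\emptyset\}$;
\item $Q(x)=\{i: x\in A_i\setminus\{s_i\},\ t\le\pi(x)+\rho_i(x)\}$.
\end{itemize}
The information not yet assigned to any session is
\[
\Phi(x)=H(U_{L(x)}\,|\,Y_{M(x)},U_{N(x)}).
\]

By (\ref{eqPot}), each node of $L(x)\cup N(x)$ is at distance less than $t-\pi(x)$ from $x$. So for $i\in Q(x)$, none of these nodes other than $x$ lies in $A_i$. Put $M'=M(x)\setminus Q(x)$. Then:
\begin{enumerate}
\item[(a)] $M'$ contains $M(y)$ for each low child $y$ of $x$, and it contains all messages with source $x$.
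\item[(b)] By the claim, no source of a message in $Q(x)$ reaches $N(x)$. Hence $Y_{Q(x)}$ is independent of $(Y_{M'},U_{N(x)})$.
\end{enumerate}

\emph{3) The chain rule at $x$.} List the low children of $x$ in topological order as $y_1,\dots,y_m$. By (\ref{eqPot}), $L(x)$ consists of $x$ and the sets $L(y_j)$.

A node of $N(y_j)$ that lies in $T(x)$ is the tail of an edge leaving the subtree of another child. It is therefore that child, and it is low and precedes $y_j$. Thus
\[
N(y_j)\subseteq N(x)\cup\{y_1,\dots,y_{j-1}\}.
\]
Also, each open edge into $x$ has its tail in $N(x)$ or in some $L(y_j)$. Apply the chain rule to $U_{L(y_1)},\dots,U_{L(y_m)},U_x$, in this order. By (a),
\begin{multline}
\label{eqUp}
H(U_{L(x)}\,|\,Y_{M'},U_{N(x)})\\
\le\sum_j\Phi(y_j)+\sum_{e\in\In(x)\text{ cut}}H(U_e).
\end{multline}
By (b) and Proposition \ref{propInfo}.2, the left side of (\ref{eqUp}) equals
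\begin{multline}
\label{eqDown}
\Phi(x)+I(Y_{Q(x)};U_{L(x)}\,|\,Y_{M'},U_{N(x)})\\
\ge\Phi(x)+I(Y_{Q(x)};U_x)\ge\Phi(x)+\sum_{i\in Q(x)}h_i.
\end{multline}

\emph{4) Summation.} Every low node other than $r$ has a low parent. Combine (\ref{eqUp}) and (\ref{eqDown}), and sum over all low $x$. All terms $\Phi$ cancel except $\Phi(r)\ge0$, so
\begin{equation}
\label{eqLevel}
\sum_{x\text{ low}}\ \sum_{i\in Q(x)}h_i\le\sum_{e\text{ cut}}H(U_e).
\end{equation}
Integrate over $t>0$. Edge $e$ is cut on an interval of length $\ell_e$, and the pair $(i,x)$ is counted on an interval of length $\rho_i(x)$. Together with (\ref{eqSteiner}), this gives (\ref{eqLength}).
\end{proof}

\section{Proof for Multiple Unicasts}
\label{appUnicast}

\begin{proof}[Proof of Lemma \ref{lemSource}]
Let $o$ be the initial node, and put $\pi(v)=\dist(o,v)$. In this proof, $T(x)$ is the set of nodes $v$ such that every path from $o$ to $v$ contains $x$; we say that $x$ \emph{dominates} them. Let $p(x)$ be the parent of $x\ne o$ in the dominator tree. Every edge entering $T(x)$ has head $x$, so a path that leaves $T(x)$ never returns. For $v\in T(x)$, we have $\dist(x,v)=\pi(v)-\pi(x)$.

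\smallskip
\emph{Claim A: if $y\ne o$, $w\preceq y$ and $w\not\preceq p(y)$, then every path from $w$ to a node $d\succeq y$ contains $y$.}
\smallskip

This is trivial if $w=y$. Otherwise $w$ does not dominate $y$. Comparing a path from $o$ to $y$ through $w$ with one that avoids $w$ shows that $w$ is interior to a diamond with end $b\preceq y$. By Proposition \ref{propGate}.2, the given path contains $b$. Since $w\prec b$, we have $b\not\preceq p(y)$, and we repeat the argument with $b$ in place of $w$.

\emph{1) Stages of a session.} Follow a path from $s_i$ to $d_i$. Let $x_0=s_i$. As long as $d_i\notin T(x_j)$, let $x_{j+1}$ be the first node after $x_j$ that is outside $T(x_j)$. We call the $x_j$ the \emph{stages} of session $i$.

The node $p(x_{j+1})$ dominates the predecessor of $x_{j+1}$ on the path, as does $x_j$, and it lies outside $T(x_j)$. Hence $p(x_{j+1})\preceq p(x_j)$. By induction,
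\begin{equation}
\label{eqStage}
s_i\not\preceq p(x_j)\qquad\text{whenever }x_j\ne o.
\end{equation}
By Claim A, every stage lies on every path from $s_i$ to $d_i$. In particular, if two such paths left $T(x_j)$ at different nodes, each of these nodes would precede the other. So the stages do not depend on the path.

Let $\rho_i(x_j)$ be the distance from $x_j$ to the next stage, or to $d_i$ if there is none. Then $\lambda_i=\sum_j\rho_i(x_j)$.

\emph{2) One level.} Fix $t>0$, and call $v$ low if $\pi(v)<t$. An edge $e$ with a low tail is cut if $\pi(\tail(e))+\ell_e\ge t$. For low $x$, let $\Gamma(x)$ be the set of cut edges with tails in $T(x)$. Let $Q(x)$ be the set of sessions $i$ that have $x$ as a stage and satisfy $t\le\pi(x)+\rho_i(x)$.

\smallskip
\emph{Claim B: if $i\in Q(x)$, then every path from a low node of $T(x)$ to $d_i$ meets $\Gamma(x)$.}
\smallskip

The path stays in $T(x)$ until it reaches the node $z$ that defines $\rho_i(x)$. Suppose it avoids $\Gamma(x)$. Then all its nodes up to $z$ are low. If it has an edge $e=(u,z)$, then $\pi(u)+\ell_e<t$; otherwise it starts at $z$, a low node of $T(x)$. In both cases $\dist(x,z)<t-\pi(x)$, contrary to $i\in Q(x)$.

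\emph{3) Resampled symbols.} Let $X_x$ be the tuple of messages whose sources reach $x$. For each low $x$, we define a tuple $\hat U_x$, indexed by $\Gamma(x)$ and jointly distributed with $X_x$. We proceed from the leaves of the tree upwards.

On the cut edges of $\Out(x)$, the entries of $\hat U_x$ are the true symbols, which are functions of $X_x$. For each low child $y$, the tuple $X_x$ is part of $X_y$, so the conditional law of $\hat U_y$ given $X_x$ is defined. Draw the entries on $\Gamma(y)$ from this law, independently for different children given $X_x$.

Put $\Psi(x)=I(X_{p(x)};\hat U_x)$ for $x\ne o$, and $\Psi(o)=0$. Proposition \ref{propInfo}.3 gives
\begin{equation}
\label{eqSrcUp}
I(X_x;\hat U_x)\le\sum_{y\text{ low child}}\Psi(y)+\sum_{e\in\Out(x)\text{ cut}}H(U_e).
\end{equation}

\emph{4) A sink does not notice the resampling.} Fix $i\in Q(x)$. Let $C$ consist of the edges of $\Gamma(x)$ whose heads have a path to $d_i$ avoiding $\Gamma(x)$. We show that $X_x$ and the entries of $\hat U_x$ on $C$ have the same joint law as $(X_x,U_C)$.

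Let $y\ne y'$ be children of some $z\in T(x)$, and suppose that both $T(y)$ and $T(y')$ contain tails of edges of $C$. Then $y$ and $y'$ are low, and both reach $d_i$. We assert that no message outside $X_z$ reaches both $T(y)$ and $T(y')$.

Otherwise there is a node $w\not\preceq z$ with $w\preceq y$ and $w\preceq y'$. Indeed, take the source of the message, or take $y$ or $y'$ if that source lies in its subtree. Name the children so that $y'\not\preceq y$. Follow a path from $w$ to $y$, then inside $T(y)$ to an edge $e\in C$, and then from $\head(e)$ to $d_i$ avoiding $\Gamma(x)$. By Claim A, this path contains $y'$, and $y'$ can occur only after $e$. This contradicts Claim B.

Consequently, the true symbols $U_{C\cap\Gamma(y)}$ of the different low children $y$ of $z$ are independent given $X_z$. The resampled symbols have the same property by construction. The equality of laws follows by induction from the leaves up to $x$.

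\emph{5) These symbols suffice.} Let $X'$ be $X_x$ without the messages of $Q(x)$. Let $M$ consist of the messages in $X_x$ and those that reach an edge of $C$. Consider a path to $d_i$ from the source $w$ of a message that is in $M$ but not in $X'$. We show that it contains a low node of $T(x)$.

If the message is in $Q(x)$, the path contains $x$, by (\ref{eqStage}) and Claim A, or trivially if $x=o$. Otherwise $w\not\preceq x$, and $w$ reaches the tail $u$ of an edge of $C$. Among the dominators of $u$ that $w$ reaches, let $y$ be the one nearest to $o$. Then $y$ is a low node of $T(x)\setminus\{x\}$, and $w\not\preceq p(y)$. By Claim A, the path contains $y$.

By Claim B, the path therefore meets $\Gamma(x)$, and its last edge in $\Gamma(x)$ belongs to $C$. So $U_{d_i}$ is a function of $(U_C,X')$ and the messages outside $M$. Proposition \ref{propInfo}.1 and Step 4 give
\[
h_i\le I(Y_i;U_C,X')\le I(Y_i;\hat U_x,X').
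\]
Sum over $i\in Q(x)$, using Proposition \ref{propInfo}.2. For $x\ne o$, the tuple $X_{p(x)}$ is part of $X'$ by (\ref{eqStage}). We obtain
\begin{equation}
\label{eqSrcDown}
\begin{split}
\sum_{i\in Q(x)}h_i&\le I(Y_{Q(x)};\hat U_x\,|\,X')\\
&=I(X_x;\hat U_x)-I(X';\hat U_x)\\
&\le I(X_x;\hat U_x)-\Psi(x).
\end{split}
\end{equation}
Combining (\ref{eqSrcUp}) with (\ref{eqSrcDown}) and summing over the low nodes gives (\ref{eqLevel}), with the present definitions. Integrating over $t$ gives (\ref{eqLength}).
\end{proof}

\section{Proofs for Deadline Constraints}
\label{appDeadline}

\begin{proof}[Proof of Lemma \ref{lemCut}]
The first inclusion is clear. For the second, take $S$ and $C$ as in (\ref{eqCut}), and put $\tau^*=\max_i\tau_i$. Let $W$ consist of the symbols sent on $C$ in slots $1,\dots,J+\tau^*$, together with all messages of the sessions outside $S$.

Order the messages of $S$ by release time if the source is common, and by due time if the sink is common. Break ties arbitrarily. Suppose $Y_j[t']$ does not come before $Y_i[t]$. A path along which it can reach $d_i$ by slot $t+\tau_i$ has delay at most $t+\tau_i-t'$. This is at most $\tau_i$ in the first case, and at most $\tau_j$ in the second. So the path is a timely route of session $i$ or session $j$, respectively, and it meets $C$.

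Hence the estimate of $Y_i[t]$ is a function of $W$ and the earlier messages. The chain rule and Fano's inequality give
\begin{multline*}
J\sum_{i\in S}\big((1-\epsilon)n(R_i-\epsilon)-1\big)\\
\le n(J+\tau^*)\sum_{e\in C}(c_e+\epsilon).
\end{multline*}
Divide by $nJ$, and let $n\to\infty$, then $\epsilon\to0$, then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemOdd}]
First we represent each session by an edge. If the sink $d$ is common, add a node $s$ and a \emph{session edge} $(s,s_i)$ for each $i$. If the source $s$ is common, add a node $d$ and a session edge $(d_i,d)$ for each $i$. Routes are now the paths from $s$ to $d$, and all resources are edges. Let $F=\{f_0,\dots,f_{k-1}\}$ and $P_0,\dots,P_{k-1}$ form a shortest odd cycle.

\emph{1) The shape of the cycle.} Write $f\prec f'$ if $\head(f)\preceq\tail(f')$. Neighbors in the cycle lie on a common path, so they are comparable. Each $f_j$ therefore precedes both of its neighbors, follows both, or lies between them. In the last case, call it \emph{passing}. The first two kinds occur and alternate around the cycle, so the number of passing edges is odd.

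If $f_j$ is passing, splice $P_{j-1}$ and $P_j$ at $f_j$ to get a path that meets $F$ exactly in $f_{j-1},f_j,f_{j+1}$. We can then drop $f_j$ from the cycle without changing the kind of any other edge. If there were three or more passing edges, dropping two would leave a shorter odd cycle, of length at least three. So there is exactly one, and we may assume
\[
f_{k-1}\prec f_0\prec f_1\succ f_2\prec f_3\succ\cdots\succ f_{k-1}.
\]
The routes $P_j$ contain the following $2k+1$ paths, each of which avoids $F$:
\begin{itemize}
\item from $s$ to $\tail(f_j)$, for even $j$;
\item from the earlier to the later edge of each neighboring pair;
\item from $\head(f_j)$ to $d$, for odd $j$ and for $j=0$.
\end{itemize}

\emph{2) Parameters.} Give capacity one to the edges of $F$, and capacity $2k+1$ to all others. Number the nodes in topological order by distinct even integers $\nu(v)$. Set
\begin{align*}
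\delta_e&=3\nu(\head(e))-3\nu(\tail(e))-2\cdot\mathbf{1}[e\in F],\\
\tau&=3\nu(d)-3\nu(s)-3.
\end{align*}
Let $\tau_i$ be $\tau$ minus the delay of the $i$th session edge. All delays and deadlines are positive integers. A route is timely if and only if it uses at least two members of $F$.

Define the \emph{local time} at $v$ as the slot number minus $3\nu(v)$. In local time, an edge of $F$ has delay $-2$, every other edge has delay $0$, and the deadline from $s$ to $d$ is $-3$.

\emph{3) The code.} We describe one generation; a new one starts in every slot. Node $s$ sends a bit $x_0$ towards $f_0$ at local time $1$. For even $j\ge2$, it sends a bit $x_j$ towards $f_j$ at local time $2$. Edge $f_j$ carries the bit $\sigma_j$ shown below, at the local times indicated.
\[
\begin{array}{c|c|c|c}
j&\sigma_j&\text{sent}&\text{received}\\ \hline
\text{even},\ \ge2&x_j&2&0\\
0&x_0+\sigma_{k-1}&1&-1\\
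\text{odd}&\sigma_{j-1}+\sigma_{j+1}&0&-2
\end{array}
\]
Bits are forwarded along the paths of Step 1, so the capacities are respected and each input arrives in time. The sum over odd $j$ telescopes:
\begin{equation}
\label{eqTele}
\sum_{j\text{ odd}}\sigma_j=\sigma_0+\sigma_{k-1}=x_0.
\end{equation}
Moreover, $\sigma_0$ and the odd-indexed $\sigma_j$ determine $\sigma_2,\sigma_4,\dots,\sigma_{k-1}$ in turn.

If the sink is common, the message bits are the $x_j$, released when they are sent. By (\ref{eqTele}), node $d$ knows $x_0$ at local time $-2$. It knows all the others at local time $-1$. So all deadlines are met.

If the source is common, the message bits are the odd-indexed $\sigma_j$, released at local time $1$, and $\sigma_0$, released at local time $2$. Node $s$ computes $x_0$ at time $1$ from (\ref{eqTele}), and it computes the other $x_j$ at time $2$. Each message bit arrives uncoded at $d$, exactly when it is due.

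In both cases, each message bit crosses one session edge uncoded and without waiting, and the session edges carry nothing else. Assign the bit to that session, and delete the session edges. The result is a valid code for the original sessions with deadlines $\tau_i$; bits released outside slots $1,\dots,J$ are set to zero. Its rates satisfy $\sum_iR_i=(k+1)/2$, and $R_i=1$ whenever session $i$ belongs to $F$.

\emph{4) Routing.} A routing at these rates would put load at most one on each member of $F$. Each timely route uses at least two members, so $\sum_iR_i\le k/2$, a contradiction. If $K=1$, then $F$ contains no session edge, and the bound $k/2$ holds for every routing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thDeadline}]
By Lemma \ref{lemCut}, 2) implies 1). By Lemma \ref{lemOdd}, 1) implies 3).

Assume 3), fix the parameters, and let $\mathbf{R}\in\Rcut$. Give edge $e$ weight $c_e$ and session $i$ weight $R_i$. By (\ref{eqCut}), every set of resources that meets all timely routes has weight at least $\sum_iR_i$.

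The incidence matrix $A$ of timely routes against resources is balanced. For a balanced matrix, the polyhedron $\{x\ge0:Ax\ge\mathbf{1}\}$ has only integral vertices \cite{berge,fho}. By linear programming duality, the timely routes can therefore be packed with total rate at least $\sum_iR_i$, loading no resource beyond its weight. Each session then receives exactly $R_i$. Thus $\mathbf{R}\in\Rr$, which proves 2).

For the algorithm, let $m=|E|+K$. In a balanced network, there are no three resources on which the routes realize all eight subsets, since the three pairs would form an odd cycle. By Sauer's lemma \cite{sauer}, there are then at most $1+m+\binom{m}{2}$ routes. Count the routes by dynamic programming, and reject if there are more. Otherwise list them, and apply the polynomial-time recognition algorithm for balanced matrices \cite{ccr}.
\end{proof}

\end{document}
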